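\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bE}{\bar{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\huge Distributed Verification of Structural Controllability by Push--Relabel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carvalho, Pequito, Aguiar, Kar and Johansson proposed an algorithm with which $r$ linear time-invariant subsystems, communicating synchronously over a connected neighbor graph, decide whether their interconnection is structurally controllable. Their main theorem asserts that the algorithm is correct and gives a complexity bound with leading term $r\beta^2\nu^3$, where $\beta$ counts boundary vertices and $\nu$ is the largest subsystem dimension. Its proof imports the analysis of a distributed maximum flow method. We give a short self-contained proof for the same algorithm, with the push--relabel subroutine that they describe. The proof follows a single unit of flow, and one potential bounds both the computation and the number of communication rounds. The resulting complexity is $\cO((n+p)^3)$ for $n$ states and $p$ inputs. This implies the original bound when $r\ge2$ and $p=\cO(r\nu)$, both of which the original takes for granted.
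\end{abstract}

\section{Introduction}

A large dynamical system is often assembled from subsystems, or \emph{agents}, each of which knows its own model and its own connections and little else. When only the zero pattern of the model is reliable, the natural property to test is \emph{structural controllability}. It amounts to a reachability condition and a matching condition on the graph of the system~\cite{lin,shields,dion}. Neither condition is local, so the agents have to cooperate to check them.

Carvalho et al.~\cite{carvalho} showed how to do this for an arbitrary connected interconnection. Their Algorithm~3 checks reachability by propagating marks, checks the matching condition by \emph{parallel region discharge} (PRD), and ends with a vote. Their main result, \cite[Theorem~6]{carvalho}, states its correctness and complexity. Nearly all the difficulty lies in PRD, where agents act simultaneously on outdated information, and that part of the proof is by citation. In this paper we prove the theorem from first principles.

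\vspace{0.2cm}
\noindent\textbf{Related Work: }
The push--relabel method is due to Goldberg and Tarjan~\cite{gt}, and the idea of discharging a whole region to Delong and Boykov~\cite{db}. The parallel version used in~\cite{carvalho} is that of Shekhovtsov and Hlav\'a\v{c}~\cite{sh}, whose analysis is the closest earlier work. They bound the number of sweeps by twice the square of the number of vertices. To do so, they isolate four properties of a discharge, control the growth of the largest active label by summing along flow paths, and then transfer the argument from sequential to parallel execution~\cite[Section~3]{sh}. A further analysis gives $2\beta^2+1$ sweeps for a different discharge, based on augmenting paths~\cite[Section~4]{sh}.

The proof in~\cite{carvalho} combines the correctness of PRD, the equivalence between flows and matchings, a cubic bound for each discharge, and a bound of $\beta^2$ sweeps. The last of these belongs to the augmenting-path discharge. It fails for the push--relabel discharge that is described and run in~\cite{carvalho} (see Section~\ref{sec:example}), so our proof also closes a gap.

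Several of our ingredients are known. The label invariant in Lemma~\ref{lem:valid} comes from~\cite{gt,sh}, and Lemma~\ref{lem:hall} is the usual cut argument in the form of Hall's condition~\cite{hall}. The marking and voting arguments condense those of~\cite{carvalho}. Cubic bounds for centralized push--relabel are classical~\cite{gt}. Sums of labels are used to count steps in~\cite{gt} and in the analysis of auctions~\cite{nl}, and individual units of flow are followed in the parallel push--relabel routine of~\cite{chen}.

\vspace{0.2cm}
\noindent\textbf{Main Contributions: }
The simplification rests on two observations.

\noindent $(i)$ Regard each unit of flow as a token. The sum of the labels of all vertices \emph{other than the one holding a given token} increases whenever that token moves. This bounds the pushes and the sweeps at once, for sequential and parallel execution alike, and gives the complexity $\cO((n+p)^3)$.

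\noindent $(ii)$ No bound on the sweeps in terms of $\beta$ is needed. A connected interconnection of $r\ge2$ agents has $\beta\ge r$, and so $r\beta^2\nu^3\ge n^3$. Hence, for $p=\cO(r\nu)$, the cubic bound implies that of~\cite{carvalho}.

Sections~\ref{sec:problem} and~\ref{sec:prelim} fix the model and the notation. Section~\ref{sec:main} contains the algorithm and the whole proof. An example follows in Section~\ref{sec:example}, and closing comments in Section~\ref{sec:conclusions}.

\section{Problem Statement}\label{sec:problem}

The subsystems evolve according to
\[
\dot x^i(t)=A_ix^i(t)+\sum_{j\ne i}E_{i,j}x^j(t)+B_iu^i(t),\qquad i=1,\dots,r,
\]
with $x^i\in\mathbb{R}^{n_i}$, $n_i\ge1$, and $u^i\in\mathbb{R}^{p_i}$. Together they form a system $(A,B)$ with $n=\sum_i n_i$ states and $p=\sum_i p_i$ inputs. We put $\nu=\max_i n_i$, and a bar denotes the zero/nonzero pattern of a matrix.

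\begin{definition}[\cite{lin}]
The pair $(\bA,\bB)$ is \emph{structurally controllable} if some controllable pair of real matrices vanishes wherever $(\bA,\bB)$ does. \hfill$\diamond$
\end{definition}

Agents $i$ and $j$ are \emph{neighbors} if $\bE_{i,j}\neq0$ or $\bE_{j,i}\ne0$. As in~\cite{carvalho}, the neighbor graph is connected, neighbors exchange messages in synchronous rounds, and agent $i$ knows only $i$, $r$, $\bA_i$, $\bB_i$ and the nonzero matrices $\bE_{i,j}$, $\bE_{j,i}$. Complexity means running time. A round costs one unit plus the largest number of word operations that an agent performs in it, including words sent and received. An agent with nothing to report sends nothing.

\subsubsection*{Problem}
Show that the algorithm of~\cite{carvalho} tells every agent whether $(\bA,\bB)$ is structurally controllable, and bound its complexity. \hfill$\circ$

\section{Preliminaries and Terminology}\label{sec:prelim}

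\subsection{Structural Systems}

The \emph{system digraph} has the states $x_1,\dots,x_n$ and the inputs $u_1,\dots,u_p$ as vertices. It has an edge $x_l\to x_k$ when $\bA_{k,l}=1$ and an edge $u_l\to x_k$ when $\bB_{k,l}=1$. Let $\cD(\bA_i)$ be its restriction to the states of agent $i$, let $k_i$ be the number of strongly connected components (SCCs) of $\cD(\bA_i)$, and let $N=\sum_i k_i\le n$.

The \emph{system bipartite graph} $\cB$ has a left side $\cL$, with a copy of every state and input, and a right side $\cR$, with a second copy of every state. Each edge of the system digraph joins the left copy of its tail to the right copy of its head. We write $\cV=\cL\cup\cR$. An agent \emph{owns} the copies of its states and inputs. An edge is \emph{crossing} if its endpoints have different owners. These endpoints, which the two agents share, are the \emph{boundary vertices}, and $\beta$ is their total number.

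\begin{theorem}[\cite{lin,shields}; see also \cite{dion}]\label{thm:lin}
The pair $(\bA,\bB)$ is structurally controllable if and only if
\begin{enumerate}
\item[$(a)$] every state can be reached from an input in the system digraph, and
\item[$(b)$] $\cB$ has a matching that covers $\cR$. \hfill$\diamond$
\end{enumerate}
\end{theorem}

The claim of~\cite[Theorem~6]{carvalho} is that the algorithm verifies $(a)$ and $(b)$. Theorem~\ref{thm:lin} only explains what this output means, and is not used in the proofs below.

\subsection{Preflows as Tokens}

Add a \emph{sink} $t$ to $\cB$, and join each $x\in\cR$ to $t$ by a \emph{sink edge}. At any time every edge has a direction, and we then call it an \emph{arc}. Initially the arcs run from $\cL$ to $\cR$ and from $\cR$ to $t$, and each vertex of $\cL$ holds one \emph{token}. A token may only move along an arc, and the arc flips when it does. An edge is \emph{reversed} if it points against its initial direction. In flow terminology, tokens are units of excess, reversed edges carry flow, and the arcs form the residual network.

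Let $\rho(v)$ be the number of reversed edges of $\cB$ at $v$. Let $\sigma(x)$ be $1$ if the sink edge of $x$ is reversed, and $0$ otherwise. The following holds initially and is preserved by every move:
\begin{equation}\label{eq:count}
\ell\in\cL\text{ holds }1-\rho(\ell)\text{ tokens},\qquad
x\in\cR\text{ holds }\rho(x)-\sigma(x)\text{ tokens}.
\end{equation}

\section{Main Results}\label{sec:main}

We first write out PRD and the algorithm that calls it (Algorithm~\ref{alg:main}). We then show that PRD comes to rest (Lemma~\ref{lem:token}), keeps its labels consistent (Lemma~\ref{lem:valid}), and decides $(b)$ (Lemma~\ref{lem:hall}). Theorem~\ref{thm:main} follows from these three facts.

Let $h=|\cV|+2=2n+p+2$. Each vertex has a \emph{label} $d(v)$, initially $2$ on $\cL$, $1$ on $\cR$ and $0$ at $t$. A vertex $v\in\cV$ is \emph{active} if it holds a token and $d(v)<h$. An arc $v\to w$ is \emph{downhill} if $d(w)<d(v)$.

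\begin{definition}[PRD, after {\cite[Section~3]{sh}}]\label{def:prd}
An agent \emph{discharges} by repeating the following step for as long as it owns an active vertex $v$:
\begin{itemize}
\item if a downhill arc leaves $v$, \emph{push} a token along one such arc; otherwise \emph{raise} $d(v)$ by one.
\end{itemize}
In a \emph{round}, some of the agents discharge independently, each using the labels that foreign vertices had when the round began. Only at the end of the round do neighbors learn of the pushes along crossing edges and of the new labels of their endpoints. Then
\begin{itemize}
\item a token pushed along a crossing edge from $v$ to $w$ in this round is \emph{returned} along that edge if now $d(w)>d(v)+1$.
\end{itemize}
A \emph{sweep} is a fixed sequence of at most $r$ rounds in which every agent discharges. \hfill$\diamond$
\end{definition}

A sweep of one round is fully parallel, and a sweep with one agent per round is sequential. A crossing edge carries at most one push per round, since only the owner of its tail can use it. The usual relabel operation is a run of consecutive raises. The source of the flow network is omitted because its label is $h$, so nothing is ever pushed to it.

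\begin{algorithm}[htb]
\caption{Algorithm~3 of~\cite{carvalho} with its subroutines, as run by agent $i$.}
\label{alg:main}
\begin{algorithmic}[1]
\State \emph{Census.} Start with the record $(i,k_i,n_i,p_i)$. For $r$ rounds, exchange all known records with the neighbors. Compute $N$ and $h$.
\State \emph{Marking.} Mark the own states that have an edge from an input. Then repeat $N$ times: report to each neighbor the marked states that have an edge into it; mark the own states that have an edge from a reported state; mark all states reachable in $\cD(\bA_i)$ from marked ones.
\State \emph{Matching.} Take part in $h^2$ sweeps of PRD.
\State \emph{Vote.} Set a bit to \textbf{True} if all own states are marked and $\sigma(x)=1$ for all own $x\in\cR$, and to \textbf{False} otherwise. For $r$ rounds, replace it by its conjunction with the bits of the neighbors. Return it.
\end{algorithmic}
\end{algorithm}

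\begin{remark}
We have made three details explicit. The census carries $n_i$ and $p_i$, because PRD needs the ceiling $h$. The input vertices receive tokens, as the text of~\cite{carvalho} prescribes, although its pseudocode omits their source edges. Finally, a fixed number of sweeps replaces the global test in~\cite{sh} that no vertex is active. By the next lemma, this does not change the outcome. \hfill$\diamond$
\end{remark}

\begin{lemma}\label{lem:token}
Each token moves fewer than $h^2$ times, and no vertex is active after $h^2$ sweeps. \hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Every discharge is finite, since labels never exceed $h$ and tokens only descend between raises. Fix a token, and let
\[
\Phi=\text{the sum of the labels of all vertices except the one holding the token}.
\]
Then $0\le\Phi\le|\cV|h<h^2$. The discharges in a round are independent, so we may list first the operations of the agent that holds the token, then those of the other agents, and then the returns. In this order, every move of the token is downhill for the true labels. For a push, this is because no foreign label has changed yet. For a return, it is part of the rule. A move from $v$ to $w$ therefore increases $\Phi$ by $d(v)-d(w)\ge1$. No other operation decreases $\Phi$, so the token moves fewer than $h^2$ times.

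Consequently, the token stays put during one of the first $h^2$ sweeps. Every agent discharges in that sweep, so the token is then at $t$ or at a vertex of label $h$, and it never moves again. This holds for every token.
\end{IEEEproof}

\begin{lemma}\label{lem:valid}
After each round, $d(v)\le d(w)+1$ for every arc $v\to w$. \hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
The inequality holds initially. A crossing edge that carries a push from $v$ to $w$ ends the round as $w\to v$ if $d(w)\le d(v)+1$, and as $v\to w$ if $d(w)>d(v)+1$. The inequality holds in both cases. On any other edge, every operation preserves it. Indeed, a push leaves an arc that points uphill, raising the head does no harm, and the tail $v$ is raised only if $d(v)$ is at most the value of $d(w)$ known to its owner, which is at most the true one.
\end{IEEEproof}

\begin{lemma}\label{lem:hall}
Suppose that no vertex is active after some round. Then $(b)$ holds if and only if $\sigma(x)=1$ for all $x\in\cR$. \hfill$\diamond$
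\end{lemma}

\begin{IEEEproof}
If $\sigma=1$ on $\cR$, then~\eqref{eq:count} gives $\rho\ge1$ on $\cR$ and $\rho\le1$ on $\cL$. Choosing one reversed edge of $\cB$ at each $x\in\cR$ yields a matching that covers $\cR$.

Suppose instead that $\sigma(y)=0$ for some $y\in\cR$. Let $\cT\subseteq\cV$ be the set of vertices with a path of arcs to $t$, and let $\cS=\cT\cap\cR$, so that $y\in\cS$. By Lemma~\ref{lem:valid}, the labels on $\cT$ are at most $|\cV|<h$, and so $\cT$ holds no token.

We claim that every $\ell\in\cL$ adjacent to $\cS$ is joined to $\cS$ by a reversed edge. Take any edge between $\ell$ and $\cS$. If it is not reversed, then $\ell\in\cT$, so $\ell$ holds no token. By~\eqref{eq:count} there is then a reversed edge $x\to\ell$, and this arc puts $x$ in $\cS$. The claim follows. Hence, by~\eqref{eq:count} again, the number of left vertices adjacent to $\cS$ is at most
\[
\sum_{x\in\cS}\rho(x)=\sum_{x\in\cS}\sigma(x)<|\cS|,
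\]
and no matching covers $\cS$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:problem}, each agent running Algorithm~\ref{alg:main} returns \textbf{True} if and only if $(a)$ and $(b)$ hold, and the complexity is $\cO((n+p)^3)$. In particular, if $r\ge2$ and $p=\cO(r\nu)$, the complexity is
\begin{equation}\label{eq:original}
\cO\left(\max\{r^2,\;Nr,\;N\nu,\;r\beta^2\nu^3\}\right),
\end{equation}
as stated in~\cite[Theorem~6]{carvalho}. \hfill$\diamond$
\end{theorem}

\begin{IEEEproof}
We begin with correctness. Only states reachable from an input are ever marked. Conversely, given such a state, take a walk to it from an input with the fewest edges between subsystems. These edges cut the states of the walk into pieces, each inside one $\cD(\bA_i)$. No two pieces meet the same SCC of a $\cD(\bA_i)$, since a shortcut inside that SCC would save an edge between subsystems. So there are at most $N$ pieces, and by induction the $k$-th piece is marked after $k$ iterations. Thus all states get marked if and only if $(a)$ holds. Together with Lemmas~\ref{lem:token} and~\ref{lem:hall}, this shows that all the bits in the vote start as \textbf{True} if and only if $(a)$ and $(b)$ hold. The neighbor graph has diameter less than $r$, so $r$ rounds suffice both for the census and for the vote.

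Next we count operations, noting that $r,N<h$. Building the local graphs and finding their SCCs costs $\cO(h^2)$. The census costs $\cO(r^3)$, the marking $\cO(Nh^2)$ by graph search, and the vote $\cO(r^2)$. For PRD, each agent keeps doubly linked lists of its active vertices and of the arcs that it sees as downhill from each of its vertices. Selecting an operation then costs $\cO(1)$. A move affects one edge and costs $\cO(1)$, and a raise affects the edges at one vertex and costs $\cO(h)$, messages included. There are fewer than $h^2$ raises and at most $rh^2$ rounds. There are fewer than $h$ tokens, and hence fewer than $h^3$ moves by Lemma~\ref{lem:token}. The total is $\cO(h^3)=\cO((n+p)^3)$.

Finally, if $r\ge2$, then every agent has a neighbor and so owns a boundary vertex. Thus $\beta\ge r$. Since $n\le r\nu$ and $p=\cO(r\nu)$, we obtain $(n+p)^3=\cO(r^3\nu^3)=\cO(r\beta^2\nu^3)$.
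\end{IEEEproof}

\begin{remark}
Both hypotheses for~\eqref{eq:original} are tacit in~\cite{carvalho}. For $r=1$ and strongly connected $\cD(\bA_1)$, the expression reduces to $\cO(n)$, which is too little to read $\bA$. Some bound on $p$ is also unavoidable, because the algorithm creates a vertex for every input and $p$ does not occur in~\eqref{eq:original}. The proof in~\cite{carvalho} charges $\cO(n_i^3)$ for a region that contains $p_i$ inputs, so it treats $p_i$ as $\cO(n_i)$. This implies our hypothesis. \hfill$\diamond$
\end{remark}

\section{Illustrative Examples}\label{sec:example}

The cubic bound can be much smaller than~\eqref{eq:original}. Take a directed ring of $r\ge2$ single-input subsystems of dimension $\nu$, with identity connection matrices. Then $\beta=2r\nu$, so~\eqref{eq:original} gives $\cO(r^3\nu^5)$, whereas Theorem~\ref{thm:main} gives $\cO(r^3\nu^3)$.

The second example shows that the number of sweeps before PRD comes to rest is not bounded by any function of $\beta$. For general flow networks this was observed in~\cite[Appendix~A]{sh}. Let the first subsystem be $u_1\to x_1$, let the second be the path $u_2\to x_2\to\dots\to x_n$, and connect them by $x_1\to x_2$. Conditions $(a)$ and $(b)$ hold, $\beta=2$, and $h=2n+4$.

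Let $\ell$ be the left copy of $x_1$ and $y$ the right copy of $x_2$. The vertices $\ell,u_2,y$ form a component of $\cB$ with two tokens and one sink edge. One token never leaves this component, so some vertex stays active until one of the three labels reaches $h$. By~\eqref{eq:count}, the vertices $\ell$ and $u_2$ are raised only when they have an arc to $y$. The vertex $y$ is raised only when $\sigma(y)=1$ and $\rho(y)=2$, and it then has an arc to $\ell$. Since $\ell$ and $y$ have different owners, $\max\{d(\ell),d(y)\}$ grows by at most one per round. Moreover, $d(u_2)\le d(y)+1$ throughout. After $k$ rounds all three labels are therefore at most $k+3$. Coming to rest takes at least $2n+1$ rounds, and hence more than $n$ sweeps.

\section{Conclusions and Further Research}\label{sec:conclusions}

The main theorem of~\cite{carvalho} follows from a potential attached to one token, the standard label invariant, a count of reversed edges, and the inequality $\beta\ge r$. No theorem on maximum flows is required. The argument bounds the running time by counting the operations of all agents together, so it takes no credit for work done simultaneously. It would be interesting to know for which interconnections the parallel schedule is provably faster.

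\end{document}
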